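# Iterated Probabilistic Control: Global Convergence and the Exact Price of Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic control replaces the minimization in dynamic programming with a projection between trajectory densities. Lefebvre showed that the information and moment projections majorize the risk neutral and risk seeking optimal control objectives, and proposed to iterate them. We analyse this fixed point iteration for the Rényi projection of every real order $\alpha$, on arbitrary measurable spaces. We extend the majorization to all orders and identify the limit.

Our main result determines the worst-case rate. Let $T$ be the horizon and let the prior give mass at least $e^{-L}$ to the optimal actions. For $\alpha\ge0$ the optimality gap after $k$ iterations is at most $TL/(k+\alpha)$, with a sharp constant. For risk averse orders, $\alpha<0$, and $k\ge|\alpha|$, the worst-case gap is $(TL-\kappa|\alpha|^{-1}\log k)_++O(\sqrt T)$, where $\kappa>1$ solves $\kappa-1-\log\kappa=|\alpha|L$. The required number of iterations is therefore linear in $T$ in the first case and $\exp(|\alpha|LT/\kappa+o(T))$ in the second. Finally, for regular problems with $d$ continuous inputs the gap is asymptotic to $Td/(2k)$ at every order.

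## 1. Introduction

An agent that solves an optimal control problem by dynamic programming must minimize over its actions in every state. Probabilistic control, introduced by Kárný [1], avoids this step. The agent matches its closed-loop density to a desired one, and the resulting recursion contains only expectations.

Lefebvre [2, Propositions 3 and 4] connected the two formulations. With a suitable desired density, the information projection majorizes the Stochastic Optimal Control (SOC) objective and the moment projection majorizes the risk seeking Risk Sensitive Optimal Control (RSOC) objective. He inferred from the Majorizing-Minimizing (MM) principle that the iterated projections converge to the deterministic optimal policy. By itself, that principle gives descent. It does not identify the limit or bound the number of iterations.

Some of this gap has been closed elsewhere. In the risk neutral case, convergence is due to Rawlik et al. [3], and closely related schemes have $O(1/k)$ bounds [4, 5]. Sharp risk neutral estimates are also known for entropy regularization [6] and for the finite-horizon natural policy gradient [7, 8]. Štrupl et al. [9] proved global convergence, on compact problems with continuous data, for reward-weighted regression, whose update has the form of the moment projection.

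Less is known at other risk levels. Ito and Kashima [10] interpreted a single Rényi projection as a regularized RSOC problem. Closest to our work, Bhole et al. [11] derived the recursion studied here for both risk attitudes from a relative entropy surrogate. They proved majorization and descent, without a rate. Lin et al. [12] gave a qualitative convergence theorem for a robust analogue.

We pursue three goals.

1. We prove majorization and identify the limit of the iteration for every order $\alpha\in\mathbb R$, without compactness, continuity or bounded costs (Section 3).
2. We determine the worst-case rate at every order, with matching leading terms in the upper and lower bounds (Section 4). Any fixed amount of risk aversion makes the number of iterations exponential in the horizon, and we compute the exponent.
3. We find the exact asymptotic gap of regular problems with continuous inputs (Section 5).

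We do not claim convergence or the order $1/k$ at $\alpha=0$ as new.

## 2. Background

### 2.1. Notation

We write $y_+=\max(y,0)$. For a probability measure $\mu$ and a function $f$ that is bounded below, let
$$\mathcal R^s_\mu[f]=-\tfrac1s\log\mathbb E_\mu[e^{-sf}],\qquad \mathcal R^0_\mu[f]=\mathbb E_\mu[f].$$
This operator is monotone in $f$ and commutes with adding constants. It is nonincreasing in $s$ and tends to the $\mu$-essential infimum as $s\to\infty$. By Hölder's inequality it is concave in $f$ for $s\ge0$ and convex for $s\le0$.

### 2.2. Model and decision criteria

We consider a controlled Markov chain on measurable spaces $\mathcal X$ and $\mathcal U$, with initial law $\iota$ and transition kernels $\tau_t(\cdot|x,u)$, $0\le t<T$. The costs $c_t(x,u)$ and $c_T(x)$ are measurable, finite and nonnegative. Their sum along a trajectory is $C$.

A policy $\pi$ is a sequence of kernels $\pi_t(\cdot|x)$. It induces a trajectory law $p_\pi$. For fixed $\alpha\in\mathbb R$ the objective is
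$$J(\pi)=\mathcal R^\alpha_{p_\pi}[C],\qquad J^*=\inf_\pi J(\pi).$$
This is SOC for $\alpha=0$, risk seeking RSOC for $\alpha>0$ and risk averse RSOC for $\alpha<0$. Define
$$\mathcal B_tW(x,u)=c_t(x,u)+\mathcal R^\alpha_{\tau_t(\cdot|x,u)}[W].$$
Then $J(\pi)=\mathcal R^\alpha_\iota[J^\pi_0]$, where $J^\pi_T=c_T$ and $J^\pi_t=\mathcal R^\alpha_{\pi_t}[\mathcal B_tJ^\pi_{t+1}]$.

### 2.3. Iterated probabilistic control

Given a prior policy $\rho$, the desired law in [2] is $p^*_\rho\propto p_\rho e^{-C}$. The Rényi projection minimizes
$$F(\pi)=\mathbb D_\alpha[p^*_\rho\|p_\pi],\qquad \mathbb D_\alpha[p\|q]=\frac1{\alpha(\alpha-1)}\log\int p^\alpha q^{1-\alpha}\ \ge0 .$$
Here $\mathbb D_1[p\|q]=\mathbb D_0[q\|p]$ is the relative entropy. Thus $\alpha=0$ is the information projection and $\alpha=1$ is the moment projection.

The fixed point iteration uses each solution as the next prior. Starting from $\pi^0=\rho$, iteration $k\ge1$ sets $V^k_T=c_T$ and computes, backward in time,
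$$Q^k_t=\mathcal B_tV^k_{t+1},\qquad V^k_t=\mathcal R^1_{\pi^{k-1}_t}[Q^k_t],\qquad \pi^k_t=\pi^{k-1}_t\,e^{V^k_t-Q^k_t}.\tag{1}$$
The two-parameter iteration of [11] is (1) with costs $\lambda^Pc_t$ and order $\alpha=\lambda^S/\lambda^P$.

Our only standing assumption is that the first iteration is finite:
$$Q^1_t<\infty\ \text{ everywhere},\qquad \mathcal R^\alpha_\iota[V^1_0]<\infty.\tag{2}$$
This holds automatically if $\alpha>0$ or if the costs are bounded.

## 3. Majorization and global convergence

### 3.1. Majorization at every order

Let $\bar V^k_t=\frac1k\sum_{j=1}^kV^j_t$, and define $\bar Q^k_t$ likewise. That relative entropy updates average past value functions is well known [4, 5]. The next lemma compares these averages with the true risk sensitive cost of the last iterate.

**Lemma 1.** *The functions $V^k_t,Q^k_t$ are finite, nonnegative and nonincreasing in $k$. They satisfy*
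$$V^k_t=\mathcal R^{-1}_{\pi^k_t}[Q^k_t],\qquad \pi^k_t=\rho_t\,e^{k(\bar V^k_t-\bar Q^k_t)},\qquad \bar V^k_t=\mathcal R^{k}_{\rho_t}[\bar Q^k_t]=\mathcal R^{-k}_{\pi^k_t}[\bar Q^k_t].\tag{3}$$
*If $k\ge-\alpha$, then $J^{\pi^k}_t\le\bar V^k_t$. If $\alpha\le1$, then $J^{\pi^k}_t\ge V^{k+1}_t$.*

The proof is in Appendix A.

The two majorization results of [2] are cases of one identity, which is akin to the one behind the $\alpha$-EM algorithm [13]. Let $q_\pi\propto p_\pi e^{-\alpha C}$.

**Proposition 1.** *Let $J(\rho)<\infty$, and consider the policies $\pi$ that have the same null sets as $\rho$ at every time and state. If $J(\pi)=\infty$ then $F(\pi)=\infty$. Otherwise*
$$J(\pi)-J(\rho)+\mathbb D_\alpha[q_\rho\|q_\pi]=F(\pi)-F(\rho).\tag{4}$$
*Hence $F$ majorizes $J$ at $\rho$, up to an additive constant. It is minimized by $\pi^1$. Moreover, $J(\pi^k)$ is nonincreasing in $k$.*

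The proof is in Appendix B.

### 3.2. The limit

Define the *essential* Bellman recursion by $V^\infty_T=c_T$ and
$$Q^\infty_t=\mathcal B_tV^\infty_{t+1},\qquad V^\infty_t(x)=\operatorname*{ess\,inf}_{u\sim\rho_t(\cdot|x)}Q^\infty_t(x,u),\qquad \Delta_t=Q^\infty_t-V^\infty_t .$$
We write $\pi\ll\rho$ if $\pi_t(\cdot|x)\ll\rho_t(\cdot|x)$ for all $t$ and $x$.

**Proposition 2.** *For every $\alpha\in\mathbb R$ we have $V^k_t\downarrow V^\infty_t$ pointwise, and*
$$\lim_{k\to\infty}J(\pi^k)=\mathcal R^\alpha_\iota[V^\infty_0]=\inf_{\pi\ll\rho}J(\pi).$$
*For all $t$, $x$ and $\varepsilon>0$, moreover, $\pi^k_t(\Delta_t\ge\varepsilon\,|\,x)\le e^{-k\varepsilon+o(k)}$.*

The proof is in Appendix C.

**Remark 1.** The iteration therefore converges to $J^*$ exactly when policies $\pi\ll\rho$ can approximate $J^*$. It suffices that $\rho$ has full support and each $Q^\infty_t(x,\cdot)$ is upper semicontinuous, since the essential infima are then infima. The support condition stated in [2] does not suffice alone. With $T=1$, a Gaussian prior and total cost $\mathbf 1\{u\ne0\}$, every iterate has cost $1$, while $J^*=0$.

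## 4. Rates of convergence

### 4.1. Upper bounds

Fix $L>0$. We call measurable functions $W_t:\mathcal X\to[0,\infty)$ an *$L$-benchmark* if $W_T=c_T$ and
$$\rho_t\big(\{u:\mathcal B_tW_{t+1}(x,u)\le W_t(x)\}\,\big|\,x\big)\ge e^{-L}\quad\text{for all }t<T\text{ and }x.\tag{5}$$
For example, with finitely many actions and a uniform prior, the optimal value functions form an $L$-benchmark with $L=\log|\mathcal U|$.

For $\alpha=-\beta<0$, let $\kappa$ be the unique solution of
$$\kappa-1-\log\kappa=\beta L,\qquad \kappa>1,\tag{6}$$
and for $p>\kappa$ let
$$M_p=\frac1\kappa\Big(\frac{p-1}{p-\kappa}\Big)^{p-1}.$$
We have $-\log(1-y)\ge y$ on $[0,1)$ and $-\log(1-y)\le y+y^2$ on $[0,\frac12]$. Consequently
$$\beta L\le\log M_p,\qquad\text{and}\qquad \log M_p\le\beta L+\frac{(\kappa-1)^2}{p-1}\ \text{ if }p\ge2\kappa.\tag{7}$$

**Proposition 3.** *Let $W$ be an $L$-benchmark and $k\ge1$.*

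*(a) If $\alpha\ge0$, then $J(\pi^k)\le\mathcal R^\alpha_\iota[W_0]+TL/(k+\alpha)$.*

*(b) If $\alpha=-\beta<0$, $k\ge\beta$ and $p>\kappa$, then*
$$J(\pi^k)\le\mathcal R^\alpha_\iota[W_0]+\min\left\{\frac p\beta\log\Big(1+\big(TM_p^{T+1}k^{-\kappa}\big)^{1/p}\Big),\ \frac{e^{\beta TL}-1}{\beta k},\ \frac{TL(1+\log k)^{T-1}}k\right\}.\tag{8}$$

*(c) If $V^\infty$ is an $L$-benchmark, then for every $\alpha$ each $\pi^k_t(\cdot|x)$ converges in total variation. The limit has the same null sets as the restriction of $\rho_t(\cdot|x)$ to $\{\Delta_t=0\}$.*

The proof is in Appendix E and uses two inequalities from Appendix D.

By (c), on a finite problem with a positive prior every optimal action keeps positive probability. The limit policy is then deterministic exactly when the optimal actions are unique.

### 4.2. The exact worst case

Fix $\alpha$ and $L\ge\log2$. Consider all problems with finite spaces and horizon $T$ whose prior gives mass at least $e^{-L}$ to the Bellman-optimal actions, at every time and state. Let $E(T,k)$ be the supremum of $J(\pi^k)-J^*$ over these problems. For fixed $\varepsilon>0$, let $N(T,\varepsilon)$ be the least $k_0$ such that $E(T,k)\le\varepsilon$ for all $k\ge k_0$.

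The following is our main result. Implied constants depend only on $\alpha$, $L$ and, where it appears, $\varepsilon$.

**Proposition 4.** *Let $T\ge2$ and $k\ge1$.*

*(a) If $\alpha\ge0$, then*
$$\frac{TL-\log(2eTL)}{k+\alpha}\le E(T,k)\le\frac{TL}{k+\alpha},\qquad N(T,\varepsilon)=\frac{TL}\varepsilon+O(\log T).$$

*(b) If $\alpha=-\beta<0$, then $E(T,k)=\infty$ for $k<\beta$. Uniformly over $k\ge\beta$,*
$$E(T,k)=\Big(TL-\frac\kappa\beta\log k\Big)_++O(\sqrt T).\tag{9}$$
*Furthermore,*
$$\log N(T,\varepsilon)=\frac{\beta L}{\kappa}\,T+O(\sqrt T\log T).\tag{10}$$

*All lower bounds hold already for problems with two actions and $O(T^2)$ states.*

The proof is in Appendix F.

**Example 1.** Take two actions and a uniform prior, so that $L=\log 2$. The moment projection, $\alpha=1$, reaches accuracy $\varepsilon$ within $\lceil T\log2/\varepsilon\rceil$ iterations on every problem. For $\alpha=-1$, equation (6) gives $\kappa\approx2.678$, and the worst case takes $(1.295\ldots)^{T+o(T)}$ iterations.

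**Remark 2.** The two regimes differ because the policy responds to an average of past value functions. For $\alpha\ge0$ the operator $\mathcal B_t$ is concave, and averaging does no harm. For $\alpha<0$ it is convex, and different successor states can dominate at different iterations. Their errors then compound over the horizon. A comparable weakness of uniform averaging is known for Q-learning [14].

**Remark 3.** The slowdown can be avoided by design. Run (1) with costs $\lambda c_t$ and order $-\beta/\lambda$, which multiplies the objective by $\lambda$. If $\lambda\ge\beta\max(1,TL)$, the second bound in (8) shows that the original gap is at most $(e-1)TL/(\lambda k)$ for every $k\ge1$. By (10), no $\lambda$ that is independent of the horizon avoids exponential growth.

## 5. Continuous inputs

Suppose that $\rho_t(\Delta_t\le\varepsilon|x)\ge(\varepsilon/K)^d$ for $0<\varepsilon\le1$ and some $K>1$, as is typical of Lipschitz problems with $d$ inputs. Then $W_t=V^\infty_t+(T-t)/k$ is a benchmark with $L=d\log(Kk)$. By Proposition 3, the cost approaches its limit at rate $O(\log k/k)$ for $\alpha\ge0$ and $O((\log k)^T/k)$ for $\alpha<0$.

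With more regularity the logarithms disappear and the constant can be computed.

**Proposition 5.** *Let the costs be bounded. Suppose there are $\gamma>0$, $K\ge1$ and $\vartheta\in(0,1]$ such that, for all $t$ and $x$:*

1. *$\Delta_t(x,\cdot)$ is nonnegative and vanishes at some action $u^*$;*
2. *$\varepsilon^{-\gamma}\rho_t(\Delta_t\le\varepsilon|x)$ lies in $[1/K,K]$ for $0<\varepsilon\le1$ and converges as $\varepsilon\downarrow0$;*
3. *$\|\tau_t(\cdot|x,u)-\tau_t(\cdot|x,u^*)\|_{\rm TV}\le K\Delta_t(x,u)^\vartheta$ for all $u$.*

*Then, for every $\alpha\in\mathbb R$,*
$$\lim_{k\to\infty}k\,\big(J(\pi^k)-J^*\big)=T\gamma .$$
*Moreover, the law of $k\Delta_t(x,u)$ under $\pi^k_t(\cdot|x)$ converges to the Gamma law with shape $\gamma$ and scale $1$.*

The proof is in Appendix G. It rests on Laplace's method, which is also used to estimate the bias of entropy regularization [15].

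**Example 2.** Let $\mathcal U\subset\mathbb R^d$ be compact and the costs bounded. Assume the following, with constants uniform in $t$ and $x$. The prior density is continuous and lies between two positive constants. The transitions are Lipschitz in $u$ in total variation. The function $\Delta_t(x,\cdot)$ is twice continuously differentiable and comparable to $|u-u^*|^2$, with $u^*$ bounded away from the boundary. Then the hypotheses hold with $\gamma=d/2$ and $\vartheta=1/2$, so
$$J(\pi^k)-J^*\sim\frac{Td}{2k}.$$
The leading term does not depend on the costs, the dynamics, the prior or the risk level.

## 6. Conclusion

At every risk level, iterated probabilistic control descends to the best cost that its prior can represent. The speed depends on the sign of the risk parameter. A risk neutral or risk seeking agent needs a number of iterations linear in the horizon, whereas a risk averse agent can need exponentially many, with exponent $\beta L/\kappa$. These results concern exact evaluation of (1). The effect of sampling errors and the true order of the remainder in (9) remain open.

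## References

[1] M. Kárný, Towards fully probabilistic control design, Automatica 32 (1996) 1719–1722.

[2] T. Lefebvre, Probabilistic control and majorisation of optimal control, Systems & Control Letters 190 (2024) 105837. arXiv:2205.03279.

[3] K. Rawlik, M. Toussaint, S. Vijayakumar, On stochastic optimal control and reinforcement learning by approximate inference, Robotics: Science and Systems, 2012.

[4] M. G. Azar, V. Gómez, H. J. Kappen, Dynamic policy programming, J. Mach. Learn. Res. 13 (2012).

[5] N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, M. Geist, Leverage the average: an analysis of KL regularization in reinforcement learning, NeurIPS, 2020.

[6] J. Müller, S. Cayci, Optimal rates of convergence for entropy regularization in discounted Markov decision processes, arXiv:2406.04163.

[7] A. Barua, S. Khodadadian, Finite-time analysis of the natural policy gradient in finite-horizon Markov decision processes, arXiv:2607.22982.

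[8] A. Barua, S. Khodadadian, Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound, arXiv:2611.28628.

[9] M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava, J. Schmidhuber, Reward-weighted regression converges to a global optimum, AAAI, 2022.

[10] K. Ito, K. Kashima, Risk-sensitive control as inference with Rényi divergence, NeurIPS, 2024.

[11] A. Bhole, M. Mahmoudi Filabadi, G. Crevecoeur, T. Lefebvre, Unifying entropy regularization in optimal control: from and back to classical objectives via iterated soft policies and path integral solutions, arXiv:2512.06109.

[12] H. Lin, Z. Fu, W. Tang, P. Wang, Y. Sun, Q. Huang, D. Zhang, Robust regularized policy iteration under transition uncertainty, arXiv:2603.09344.

[13] Y. Matsuyama, The α-EM algorithm: surrogate likelihood maximization using α-logarithmic information measures, IEEE Trans. Inform. Theory 49 (2003).

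[14] E. Even-Dar, Y. Mansour, Learning rates for Q-learning, J. Mach. Learn. Res. 5 (2003).

[15] D. Sethi, D. Šiška, Y. Zhang, Entropy annealing for policy mirror descent in continuous time and space, arXiv:2405.20250.

[16] A. W. Marshall, I. Olkin, B. C. Arnold, Inequalities: Theory of Majorization and Its Applications, 2nd ed., Springer, 2011.

[17] S. Barza, V. Kolyada, J. Soria, Sharp constants related to the triangle inequality in Lorentz spaces, Trans. Amer. Math. Soc. 361 (2009).

[18] I. Halperin, Function spaces, Canad. J. Math. 5 (1953).

## Appendix A. Proof of Lemma 1

Nonnegativity is clear from (1). Suppose that the first $k$ iterations are finite. Multiplying the updates gives the formula for $\pi^k_t$ in (3). The other identities express that $\pi^{k-1}_t$, $\pi^k_t$ and $\rho_t$ have mass one.

If $V^{k+1}_{t+1}\le V^k_{t+1}$, then $Q^{k+1}_t\le Q^k_t$ and
$$V^{k+1}_t=\mathcal R^1_{\pi^k_t}[Q^{k+1}_t]\le\mathcal R^{-1}_{\pi^k_t}[Q^k_t]=V^k_t .$$
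Backward induction on $t$ and induction on $k$, starting from (2), give monotonicity and finiteness.

The remaining claims also follow by backward induction. Write $J_t=J^{\pi^k}_t$.

- If $\alpha\ge0$, then $J_{t+1}\le V^k_{t+1}$ implies $J_t\le\mathcal R^{-1}_{\pi^k_t}[Q^k_t]=V^k_t$. Also $V^k_t\le\bar V^k_t$.
- If $-k\le\alpha<0$, convexity gives $\mathcal B_t\bar V^k_{t+1}\le\bar Q^k_t$. So $J_{t+1}\le\bar V^k_{t+1}$ implies $J_t\le\mathcal R^{-k}_{\pi^k_t}[\bar Q^k_t]=\bar V^k_t$.
- If $\alpha\le1$, then $J_{t+1}\ge V^{k+1}_{t+1}$ implies $J_t\ge\mathcal R^1_{\pi^k_t}[Q^{k+1}_t]=V^{k+1}_t$. ∎

## Appendix B. Proof of Proposition 1

For $\alpha\in\{0,1\}$, identity (4) is the decomposition in [2, Appendices D and E], and [2, Lemma 1 and Proposition 1] show that $\pi^1$ minimizes $F$. An infinite $J(\pi)$ is impossible for $\alpha>0$. For $\alpha=0$ it forces $F(\pi)=\infty$ by the same decomposition.

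Let $\alpha\notin\{0,1\}$ and $r=dp_\pi/dp_\rho$. The definitions give
$$F(\pi)-F(\rho)=\frac{\log\mathbb E_{q_\rho}[r^{1-\alpha}]}{\alpha(\alpha-1)} .$$
If $J(\pi)<\infty$, substituting $dq_\pi/dq_\rho=r\,e^{\alpha(J(\pi)-J(\rho))}$ yields (4). If $J(\pi)=\infty$, then $\alpha<0$ and $\mathbb E_{q_\rho}[r]=\infty$, so $F(\pi)=\infty$ by Jensen's inequality.

To find the minimizer, note from (1) that
$$\rho_t^\alpha e^{-\alpha c_t}=(\pi^1_t)^\alpha\,\frac{e^{-\alpha V^1_t}}{\mathbb E_{\tau_t}[e^{-\alpha V^1_{t+1}}]} .$$
Let $\tilde p_\pi$ be the trajectory law of $\pi$ under the initial law proportional to $\iota e^{-\alpha V^1_0}$ and the kernels proportional to $\tau_te^{-\alpha V^1_{t+1}}$. These are well defined by (2). Multiplying the last identity over $t$ shows that $F(\pi)=\mathbb D_\alpha[\tilde p_{\pi^1}\|\tilde p_\pi]+\text{const}$. This is minimal at $\pi=\pi^1$.

Thus $J(\pi^1)\le J(\rho)$, which is also trivially true when $J(\rho)=\infty$. By Lemma 1, assumption (2) holds with any $\pi^k$ as the prior, so the argument repeats. ∎

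## Appendix C. Proof of Proposition 2

Suppose $V^k_{t+1}\downarrow V^\infty_{t+1}$. By (2) and dominated convergence, $Q^k_t\downarrow Q^\infty_t$, and hence $\bar Q^k_t\downarrow Q^\infty_t$. For $k\ge s>0$, (3) gives
$$V^\infty_t\le\bar V^k_t=\mathcal R^k_{\rho_t}[\bar Q^k_t]\le\mathcal R^s_{\rho_t}[\bar Q^k_t].$$
Letting first $k\to\infty$ and then $s\to\infty$ shows that $\bar V^k_t\to V^\infty_t$. The monotone sequence $V^k_t$ has the same limit, which is therefore measurable. This completes the backward induction.

If $\pi\ll\rho$, another backward induction gives $J^\pi_t\ge V^\infty_t$, so $J(\pi)\ge\mathcal R^\alpha_\iota[V^\infty_0]$. Conversely $\pi^k\ll\rho$, and for large $k$ Lemma 1 gives $J(\pi^k)\le\mathcal R^\alpha_\iota[\bar V^k_0]$. By (2) this tends to $\mathcal R^\alpha_\iota[V^\infty_0]$.

Finally, (3) and $\bar Q^k_t\ge Q^\infty_t$ give $d\pi^k_t/d\rho_t\le\exp\big(k(\bar V^k_t-V^\infty_t)-k\Delta_t\big)$. This proves the last claim. ∎

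## Appendix D. Two inequalities for sequences

For real sequences of length $k$, write $d\prec z$ if $d$ is nonincreasing and $\sum_{j\le n}d_j\le\sum_{j\le n}z_j$ for every $n\le k$. Let $w_j=j^\kappa-(j-1)^\kappa$.

Part (a) below is the classical Tomić–Weyl inequality [16]. Part (b) is a discrete form of a Lorentz norm inequality of Barza, Kolyada and Soria [17], and our proof uses Halperin's level function [18].

**Lemma 2.** *Let $d\prec z$.*

*(a) If $g$ is convex and nondecreasing, then $g(d)\prec g(z)$.*

*(b) If $d,z\ge0$ and $p>\kappa$, then $\sum_jw_jd_j^p\le M_p\sum_jw_jz_j^p$.*

*Proof.* (a) With $g'$ the right derivative, $g(d_j)-g(z_j)\le g'(d_j)(d_j-z_j)$. The factors $g'(d_j)$ are nonnegative and nonincreasing, so summation by parts gives the claim.

(b) We first show that every block $I=\{a+1,\dots,b\}$, with $a\ge0$, satisfies
$$\Big(\frac1{|I|}\sum_Iw_j\Big)\Big(\frac1{|I|}\sum_Iw_j^{-1/(p-1)}\Big)^{p-1}\le M_p.\tag{D.1}$$
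Let $U$ be uniform on $(0,1)$ and $Z=a+(b-a)U$. Since $w_j=\int_{j-1}^j\kappa y^{\kappa-1}dy$, Jensen's inequality bounds the left side by
$$\mathbb E[Z^{\kappa-1}]\;\mathbb E[Z^{-(\kappa-1)/(p-1)}]^{p-1}.$$
This expression is invariant under scaling of $Z$, and it equals $M_p$ when $a=0$.

For $a>0$, let $X$ and $Y$ be the centred versions of $\log Z$ and $\log(U/Z)$. Both are nondecreasing functions of $U$, and so is $se^{sX}$ for every real $s$. Chebyshev's association inequality gives
$$\mathbb E[e^{s(X+Y)}]\ge\mathbb E[e^{sX}]+\mathbb E[se^{sX}Y]\ge\mathbb E[e^{sX}].$$
Since $X+Y$ is the centred version of $\log U$, the expression is largest at $a=0$. This proves (D.1).

Now let $\ell_j$ be the increments of the least concave majorant of $n\mapsto\sum_{j\le n}w_jd_j^{p-1}$ on $\{0,\dots,k\}$. They are nonnegative and nonincreasing. The contact points divide $\{1,\dots,k\}$ into blocks $I$, and on each block $\ell_j$ is the mean of $w_jd_j^{p-1}$. Two summations by parts give
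$$\sum_jw_jd_j^p\le\sum_j\ell_jd_j\le\sum_j\ell_jz_j=\sum_I\frac1{|I|}\Big(\sum_Iw_jd_j^{p-1}\Big)\Big(\sum_Iz_j\Big).$$
Apply Hölder's inequality to both inner sums and use (D.1). The term of block $I$ is then at most
$$M_p^{1/p}\Big(\sum_Iw_jd_j^p\Big)^{1-1/p}\Big(\sum_Iw_jz_j^p\Big)^{1/p}.$$
Summing over the blocks with Hölder's inequality and rearranging proves (b). ∎

## Appendix E. Proof of Proposition 3

Throughout, $h=T-t$ and $\delta^j_t=V^j_t-W_t$. Note that $\delta^j_T=0$ and that $\delta^j_t$ is nonincreasing in $j$.

**Part (a).** Put $s=k+\alpha$, $J_t=J^{\pi^k}_t$ and $S_t=(k\bar V^k_t+\alpha J_t)/s$. By (3),
$$\mathbb E_{\rho_t}\big[e^{-k\bar Q^k_t-\alpha\mathcal B_tJ_{t+1}}\big]=e^{-k\bar V^k_t}\,\mathbb E_{\pi^k_t}\big[e^{-\alpha\mathcal B_tJ_{t+1}}\big]=e^{-sS_t}.$$
Concavity gives $k\bar Q^k_t+\alpha\mathcal B_tJ_{t+1}\le s\,\mathcal B_tS_{t+1}$. Hence $S_t\le\mathcal R^s_{\rho_t}[\mathcal B_tS_{t+1}]$.

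Condition (5) gives $\mathcal R^s_{\rho_t}[\mathcal B_tW_{t+1}]\le W_t+L/s$. Since $S_T=W_T$, backward induction yields
$$S_t\le W_t+hL/s.\tag{E.1}$$
By Lemma 1, $J_0\le\bar V^k_0$, so $J_0\le S_0$. Applying $\mathcal R^\alpha_\iota$ proves (a).

**Part (b).** By Lemma 1 it suffices to bound $\bar\delta=\frac1k\sum_{j\le k}\delta^j_0(x)$, uniformly in $x$.

*A one-stage inequality.* Fix $t$ and $x$. Let $\mu$ be $\rho_t(\cdot|x)$ conditioned on the set in (5). For $u$ in that set, let $\tilde\tau_u\propto e^{\beta W_{t+1}}\tau_t(\cdot|x,u)$. Then
$$Q^j_t(x,u)-W_t(x)\le Q^j_t(x,u)-\mathcal B_tW_{t+1}(x,u)=\tfrac1\beta\log\mathbb E_{\tilde\tau_u}[e^{\beta\delta^j_{t+1}}].$$
Define
$$\nu=\int\tilde\tau_u\,\mu(du),\qquad y_j=\tfrac1\beta\log\mathbb E_\nu[e^{\beta\delta^j_{t+1}}].$$
The law $\nu$ does not depend on $j$. Using (3), then $\rho_t\ge e^{-L}\mu$, and then Jensen's inequality twice, we get for every $n$
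$$\sum_{j\le n}\delta^j_t(x)=-\log\mathbb E_{\rho_t}\Big[e^{-\sum_{j\le n}(Q^j_t-W_t)}\Big]\le L+\sum_{j\le n}\mathbb E_\mu[Q^j_t-W_t]\le L+\sum_{j\le n}y_j .$$
The case $n=1$ shows inductively that $y_1\le(h-1)L$ and $\delta^1_t\le hL$. In particular all $y_j$ are finite, and
$$(\delta^j_t(x))_{j\le k}\prec z:=(y_1+L,\,y_2,\dots,y_k),\qquad z_1\le hL.\tag{E.2}$$

*First bound.* Let $g(y)=e^{\beta y_+/p}-1$ and $\psi=g^p$. We claim that
$$\sum_{j\le k}w_j\,\psi(\delta^j_t(x))\le hM_p^{h+1}\quad\text{for all }x.\tag{E.3}$$
This is clear for $h=0$. Assume it for $h-1$.

The map $v\mapsto(v^{1/p}-1)_+^p$ is convex, because its derivative $(1-v^{-1/p})_+^{p-1}$ is nondecreasing. Hence $\psi(y_j)\le\mathbb E_\nu[\psi(\delta^j_{t+1})]$. Also $w_1=1$, and $\psi(z_1)\le e^{\beta hL}\le M_p^h$ by (7). Therefore
$$\sum_jw_j\psi(z_j)\le M_p^h+(h-1)M_p^h=hM_p^h .$$
Apply Lemma 2(a) with $g$ to (E.2), and then Lemma 2(b). This gives (E.3).

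At $t=0$, the constant sequence $(\bar\delta,\dots,\bar\delta)$ also satisfies $\prec z$, because $\delta^j_0(x)$ is nonincreasing. The same step gives $k^\kappa\psi(\bar\delta)\le TM_p^{T+1}$. Solving for $\bar\delta$ proves the first bound.

*Second bound.* Let $\phi(y)=(e^{\beta y}-1)/\beta$, so that $\phi(y_j)=\mathbb E_\nu[\phi(\delta^j_{t+1})]$. By convexity, $\phi(y_1+L)-\phi(y_1)\le\phi(hL)-\phi((h-1)L)$. Lemma 2(a), (E.2) and induction on $h$ then give
$$\sum_{j\le k}\phi(\delta^j_t)\le\phi(hL).\tag{E.4}$$
Since $y\le\phi(y)$, it follows that $\bar\delta\le\phi(TL)/k$.

*Third bound.* Let $H_h=\sum_{i<h}(1+\log k)^i$, with $H_0=0$. Suppose that $\sum_{j\le n}\delta^j_{t+1}\le LH_{h-1}$ for all $n\le k$. Monotonicity gives $y_j\le LH_{h-1}/j$. Then (E.2) gives $\sum_{j\le n}\delta^j_t\le LH_h$ for all $n\le k$. Hence $\bar\delta\le LH_T/k\le TL(1+\log k)^{T-1}/k$.

**Part (c).** Take $W=V^\infty$, so that $\delta^j_t\ge0$. Write
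$$q^j=Q^j_t-Q^\infty_t=\mathcal R^\alpha_{\tilde\tau_u}[\delta^j_{t+1}]\ge0,\qquad \tilde\tau_u\propto e^{-\alpha V^\infty_{t+1}}\tau_t(\cdot|x,u).$$
If $\alpha\ge0$, then $q^j\le\mathbb E_{\tilde\tau_u}[\delta^j_{t+1}]$. Here $\sum_j\delta^j_{t+1}\le TL$, by (E.1) and $J^{\pi^k}_{t+1}\ge V^\infty_{t+1}$. If $\alpha<0$, then $q^j\le\phi(q^j)=\mathbb E_{\tilde\tau_u}[\phi(\delta^j_{t+1})]$ and (E.4) applies. In both cases $\sum_jq^j$ is bounded.

By (3), $d\pi^k_t/d\rho_t$ is proportional to $\exp(-k\Delta_t-\sum_{j\le k}q^j)$. Almost everywhere under $\rho_t$, this function is at most one and decreases to $\mathbf 1\{\Delta_t=0\}\exp(-\sum_jq^j)$. The limit has positive integral by (5). Dominated convergence finishes the proof. ∎

## Appendix F. Proof of Proposition 4

**Upper bounds.** The optimal value functions form an $L$-benchmark, so Proposition 3 applies with $\mathcal R^\alpha_\iota[W_0]=J^*$. This gives the upper bounds in (a).

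For (b), take $p=2\kappa+\sqrt T$. By (7),
$$X:=\log\big(TM_p^{T+1}k^{-\kappa}\big)=\beta TL-\kappa\log k+O(\sqrt T).$$
The first bound in (8) is at most $(X_++p\log2)/\beta$, which gives the upper bound in (9). It is also at most $(p/\beta)e^{X/p}$, and this is at most $\varepsilon$ once $X\le-p\log(p/(\beta\varepsilon))$. That gives the upper bound in (10).

**Stopping problems.** All lower bounds use two actions. The action *go* costs nothing and has prior probability $e^{-L}\le\frac12$. The action *stop* costs an amount $a\ge0$, which may depend on time and state, and leads to an absorbing state without costs. The terminal cost is zero. Thus *go* is always optimal and $J^*=0$.

**Lower bound for $\alpha\ge0$.** Take one non-absorbing state, which *go* preserves, and a constant $a>0$. The dynamics are deterministic, so multiplying (1) along a trajectory gives $p_{\pi^k}\propto p_\rho e^{-kC}$. The cost is either $0$ or $a$, and its prior probability of being $0$ is $e^{-TL}$. Under $\pi^k$ that probability is $\omega\le2e^{ka-TL}$.

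Choose $a=(TL-\log(2TL))/(k+\alpha)>0$. Then $\omega\le e^{-\alpha a}/(TL)$. For $\alpha>0$,
$$e^{-\alpha J(\pi^k)}=e^{-\alpha a}+\omega(1-e^{-\alpha a})\le e^{-\alpha a}\Big(1+\frac{\alpha a}{TL}\Big),$$
and for $\alpha=0$ we have $J(\pi^k)=(1-\omega)a$. In both cases
$$J(\pi^k)\ge a\Big(1-\frac1{TL}\Big)\ge\frac{TL-\log(2eTL)}{k+\alpha}.$$
The estimate for $N$ follows, which completes (a).

**The case $k<\beta$.** In the same problem the cost equals $a$ with probability at least $\frac12e^{-ka}$. Hence $J(\pi^k)\ge a(1-k/\beta)-(\log2)/\beta$, which is unbounded as $a\to\infty$.

**Lower bound for $k\ge\beta$.** We may assume $\kappa\log k\le\beta TL$, since otherwise $E\ge0$ suffices.

*Step 1: choosing a stopping cost.* Consider a time and state at which $Q^j(\textit{go})=q_j$ for $j\ge1$. These numbers depend only on the stopping costs at later times. Given $n$, set $a=\frac1n(\sum_{j\le n}q_j-\log n)_+$.

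If $a>0$, then by (3) the odds of *go* against *stop* under $\pi^n$ are at most $e^{na-\sum_{j\le n}q_j}=1/n$. Since $V^n=\log\mathbb E_{\pi^n}[e^{Q^n}]\ge a-\log(1+1/n)$, we obtain
$$V^n\ge\frac1n\sum_{j\le n}q_j-\frac{1+\log n}n.\tag{F.1}$$
If $a=0$, the right side is negative and (F.1) is trivial.

For $n=1$ we use a different choice. We have $V^1=-\log\big(e^{-L-q_1}+(1-e^{-L})e^{-a}\big)$, which is arbitrarily close to $q_1+L$ when $a$ is large.

*Step 2: the dynamics.* Let $\mathcal S=\{\lfloor(1+1/T)^l\rfloor:l=0,1,\dots\}$. For an integer $i\ge1$, let $r(i)$ be the least element of $\mathcal S$ that is at least $i$. Then $r(1)=1$ and $i\le r(i)\le(1+1/T)i$.

The initial state is $n_0=r(k+1)\le4k$. The non-absorbing states are the elements of $\mathcal S$ up to $n_0$, and there are $O(T^2)$ of them.

For a state $n$, put $G_j=1/(nw_j)$ for $j\le n$ and $G_{n+1}=0$. Define
$$P_n(i)=i^\kappa(G_i-G_{i+1}),\qquad i=1,\dots,n.$$
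These numbers are nonnegative because $w_j$ increases. They sum to $\sum_{j\le n}w_jG_j=1$. From state $n$, the action *go* draws $i$ from $P_n$ and moves to $r(i)\le n$.

*Step 3: the induction.* Let $v_h(n)=V^n_{T-h}(n)$ be the value of state $n$ at iteration $n$ with $h$ stages left. Set
$$A=\kappa+\beta,\qquad D=A\log(AT)-\log(1-1/w_2)>0,\qquad b=\beta L-\frac{\kappa+1}T .$$
We choose the stopping costs backward in time so that
$$\beta v_h(1)\ge hb,\qquad \beta v_h(n)\ge hb-\kappa\log n-D\quad\text{for all states }n.\tag{F.2}$$
This holds for $h=0$. Assume it for $h-1$. At state $1$ we have $q_1=v_{h-1}(1)$, so a large stopping cost gives both inequalities there.

Let $n\ge2$. For $i\ge j$, monotonicity gives $V^j_{T-h+1}(r(i))\ge v_{h-1}(r(i))$. Also $r(i)^{-\kappa}\ge e^{-\kappa/T}i^{-\kappa}$. With $m=(h-1)b-D-\kappa/T$, it follows that
$$e^{\beta q_j}\ge e^m\sum_{i=j}^nP_n(i)\,i^{-\kappa}=e^mG_j\qquad(j\le n).$$
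For $j=1$, the transition to state $1$ gives the better bound
$$e^{\beta q_1}\ge P_n(1)e^{(h-1)b}=(1-1/w_2)\,G_1e^{(h-1)b}\ge(AT)^Ae^mG_1 .$$
Next, $w_j\le\kappa j^{\kappa-1}$ and $\log n!\le n\log n-n+1+\log n$. Together with (6), these give
$$\frac1n\sum_{j\le n}\log G_j\ge\beta L-\kappa\log n-(\kappa-1)\frac{1+\log n}n .$$
Choose the stopping cost as in Step 1 and insert the last three estimates in (F.1):
$$\beta v_h(n)\ge m+\beta L-\kappa\log n-\frac An\Big(1+\log\frac n{AT}\Big).$$
Since $1+\log y\le y$, the last term is at least $-1/T$. This proves (F.2).

*Step 4: conclusion.* By Lemma 1 and (F.2),
$$J(\pi^k)\ge V^{k+1}_0(n_0)\ge v_T(n_0)\ge TL-\frac{\kappa\log(4k)+\kappa+1+D}\beta=TL-\frac\kappa\beta\log k-O(\log T).$$
This gives the lower bounds in (9) and (10). ∎

## Appendix G. Proof of Proposition 5

By hypothesis 1, $V^\infty$ solves the ordinary Bellman recursion, so $J^*=\mathcal R^\alpha_\iota[V^\infty_0]$. Below, $K'$ denotes constants that do not depend on $k$, $x$ or $u$.

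Say that nonnegative functions $f^k$ on $\mathcal X$ have *type $a$* if $kf^k\le K'$ and $kf^k\to a$ pointwise. We show that both $V^k_t-V^\infty_t$ and $J^{\pi^k}_t-V^\infty_t$ have type $(T-t)\gamma$. This is trivial at $t=T$. Assume it at $t+1$, put $a=(T-t-1)\gamma$, and fix $x$.

*The transition.* Let $f^k$ be either of the two sequences at time $t+1$. Put
$$q^k(u)=\mathcal B_t(V^\infty_{t+1}+f^k)(x,u)-Q^\infty_t(x,u)=\mathcal R^\alpha_{\tilde\tau_u}[f^k],\qquad\tilde\tau_u\propto e^{-\alpha V^\infty_{t+1}}\tau_t(\cdot|x,u).$$
Since $V^\infty_{t+1}$ is bounded, $\tilde\tau$ satisfies hypothesis 3 with a different constant.

Let $\chi(y)=(1-e^{-\alpha y})/\alpha$, or $\chi(y)=y$ if $\alpha=0$. Then $\chi(q^k(u))=\mathbb E_{\tilde\tau_u}[\chi(f^k)]$. The map $\chi$ is bi-Lipschitz on bounded intervals, with $\chi(0)=0$ and $\chi'(0)=1$. Therefore
$$0\le kq^k\le K',\qquad k|q^k(u)-q^k(u^*)|\le K'\Delta_t^\vartheta,\qquad kq^k(u^*)\to a.\tag{G.1}$$

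*The policy.* Let $Y=k\Delta_t(x,u)$, and use (G.1) with $f^j=V^j_{t+1}-V^\infty_{t+1}$. By (3), $\pi^k_t\propto\rho_te^{-Y-e_k}$, where $e_k=\sum_{j\le k}(q^j(u)-q^j(u^*))$. This error satisfies
$$|e_k|\le\eta_k(1+Y),\qquad \eta_k=K'(1+\log k)k^{-\vartheta}\to0 .$$
For $z>0$ define
$$\Lambda_k(z)=k^\gamma\,\mathbb E_{\rho_t}[e^{-zY}]=\int_0^\infty ze^{-zy}\,k^\gamma\rho_t(\Delta_t\le y/k\,|\,x)\,dy .$$
Hypothesis 2 gives $e^{-z}/K\le\Lambda_k(z)\le K\,\Gamma(\gamma+1)z^{-\gamma}$. By dominated convergence, $\Lambda_k(z)$ tends to a positive multiple of $z^{-\gamma}$. The convergence is locally uniform in $z$ because each $\Lambda_k$ is monotone.

For $|z|\le\frac12$ and $\eta_k\le\frac14$,
$$e^{-2\eta_k}\frac{\Lambda_k(1-z+\eta_k)}{\Lambda_k(1-\eta_k)}\le\mathbb E_{\pi^k_t}[e^{zY}]\le e^{2\eta_k}\frac{\Lambda_k(1-z-\eta_k)}{\Lambda_k(1+\eta_k)} .$$
Thus $\mathbb E_{\pi^k_t}[e^{zY}]\to(1-z)^{-\gamma}$, which proves the Gamma limit. It also follows that $\mathbb E_{\pi^k_t}[Y]\to\gamma$, that $\mathbb E_{\pi^k_t}[\Delta_t^\vartheta]\to0$, and that $\mathbb E_{\pi^k_t}[e^{Y/2}]\le K'$ for all large $k$, uniformly in $x$.

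*The values.* Each of the two differences at time $t$ equals $\mathcal R^s_{\pi^k_t}[\Delta_t+q^k]$, with the corresponding $q^k$. For $V^k_t$ we have $s=-1$, by (3), and for $J^{\pi^k}_t$ we have $s=\alpha$. The uniform exponential moment and (G.1) give
$$k\,\mathcal R^s_{\pi^k_t}[\Delta_t+q^k]=\mathcal R^{s/k}_{\pi^k_t}[Y+kq^k]=\mathbb E_{\pi^k_t}[Y+kq^k]+O(1/k)\longrightarrow\gamma+a .$$
The same estimates bound the left side uniformly in $x$ for large $k$. Bounded costs cover the finitely many remaining $k$. This completes the induction.

Finally, $J(\pi^k)-J^*=\mathcal R^\alpha_\iota[J^{\pi^k}_0-V^\infty_0]$. Bounded convergence gives $k(J(\pi^k)-J^*)\to T\gamma$. ∎
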